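# BOUNDS FOR THE RANDOM TRANSPORTATION PROBLEM ON NETWORKS WITH FEW GATEWAYS PER ZONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lower and upper bounds are derived for the average optimum cost of a transportation problem whose network must be built before supplies are known. The $N$ points form a square lattice in the plane, net supplies are normal and balanced, and link costs are linear. The network is divided recursively into zones, and each zone exchanges flow with the outside through at most $w$ gateways.

If the zones are dyadic squares, the least cost per point is shown to be of order $(\log N)/\sqrt w+\sqrt{\log N}$. The logarithmic bound that Daganzo and Smilowitz obtained with one sub-depot per square is therefore best possible for every fixed number of gateways per square. If the zones are arbitrary, which amounts to limiting the treewidth of the network, the least cost is of order

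$$\frac{\log N}{w}+\frac{(\log N)^{5/6}}{w^{1/3}}+\sqrt{\log N},$$

up to a factor $(\log\log N)^2$ lost in the lower bound. The upper bound uses elongated rectangles. Thus the shape of the zones can change the growth rate of the cost.

## INTRODUCTION

This paper asks how cheaply random surpluses and deficits can be balanced on a hierarchical network. The question arises when a carrier fixes its zones and transfer points once, and then repositions vehicles optimally each day.

Daganzo and Smilowitz (2004) bounded the cost per point of the planar transportation linear programming problem (TLP) by $O(\log N)$. They divided the region recursively into squares and passed the imbalance of each square through a sub-depot. Without network restrictions the true order is $\sqrt{\log N}$, as in the matching theorem of Ajtai, Komlós and Tusnády (1984). Even the limiting constant is now known for matching on the torus (Armegioiu et al., 2026). These results do not say how far the hierarchical scheme can be improved by adding sub-depots, links, or better zones.

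The two ends of this trade-off are understood. On a spanning tree of the lattice, the average cost is essentially the channel-network energy with exponent $1/2$, whose minimum has order $N\log N$ (Colaiori et al., 1997; see also Balister et al., 2018). At the other end, the portal method (Arora, 1998; Talwar, 2004) gives expected stretch $1+O((\log N)/w)$ with $w$ portals per square. This yields a cost per point of $O(\sqrt{\log N}+(\log N)^{3/2}/w)$, so $O(\log N)$ gateways recover the unrestricted rate. Le (2026) obtains constant expected stretch with logarithmic treewidth for all planar graphs. Carroll and Goel (2004) show that bounded treewidth forces logarithmic expected stretch on the lattice. A lower bound on stretch does not determine the transportation cost, however, since optimal flows can avoid stretched links.

We determine the trade-off for lattice points with normal supplies. It is found within constant factors for square zones, and within a factor $(\log\log N)^2$ for arbitrary zones. The lower bounds allow any number of transshipment nodes, express links, and optimal routing with full knowledge of the supplies.

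Section 1 gives definitions and states the theorems. Section 2 treats square zones, and Section 3 arbitrary zones. Section 4 discusses consequences and remaining questions.

## 1. BACKGROUND

### 1.1 Definitions

Let $n=2^L$, $N=n^2$ and $X=\{0,\dots,n-1\}^2$. The service region is $[-\frac12,n-\frac12)^2$. Its *dyadic squares* are the half-open squares of sides $n,n/2,\dots,1$ obtained by repeated quartering. The net supply at $x\in X$ is $v_x=\xi_x-\bar\xi$, where the $\xi_x$ are independent standard normal variables and $\bar\xi$ is their average. Up to a scale factor, this is the balanced grid problem TLP(B,G) of Daganzo and Smilowitz.

Brackets $\langle\cdot\rangle$ denote expectations. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

A *network* $G$ is a fixed, finite, connected, undirected graph whose nodes lie in the region and include $X$. Nodes outside $X$ have no supply. A link $zz'$ has Euclidean length $|z-z'|$, and links may cross without meeting. Let $d_G(v)$ be the minimum of $\sum(\text{length})\times|\text{flow}|$ over flows with net supplies $v$. The cost per point is

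$$f(G)=\langle d_G(v)\rangle/N.$$

The function $d_G$ is convex. Call a function $h$ on the nodes *$a$-admissible* if $|h(z)-h(z')|\le a|z-z'|$ on every link. For such node prices, weak duality gives

$$d_G(v)\ge (v\cdot h)/a,\qquad\text{where } v\cdot h=\sum_{x\in X}v_xh(x).\tag{1}$$

### 1.2 Two versions of the design problem

A *gateway set* for a set of nodes $Z$ is a set of nodes that contains an end of every link with exactly one end in $Z$. Gateways may lie inside or outside $Z$.

In the first version, the nodes of each dyadic square must have a gateway set of size at most $w$. The infimum of $f(G)$ over such networks is denoted $f^\square_w(N)$.

In the second version, the designer splits the node set in two in any manner, and continues until singletons remain. Every set so formed is a *zone*, and must have a gateway set of size at most $w$. The infimum is denoted $f_w(N)$. By König's theorem, the least feasible $w$ for a given graph is its maximum matching width, which satisfies $w\le\text{treewidth}+1\le3w$ (Vatshelle, 2012; Jeong et al., 2015).

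**Theorem 1: (Square zones).** For all integers $L,w\ge1$,

$$c\left(L/\sqrt w+\sqrt L\right)\le f^\square_w(N)\le C\left(L/\sqrt w+\sqrt L\right).\quad■$$

**Theorem 2: (Arbitrary zones).** Let $\Lambda=L/w+L^{5/6}/w^{1/3}+\sqrt L$. For all integers $L\ge2$ and $w\ge1$,

$$c\,\Lambda/(\ln L)^2\le f_w(N)\le C\Lambda.\quad■$$

### 1.3 The two classical bounds

Link the lower left lattice point of each dyadic square to that of its parent, if they differ. The resulting *quadtree* is feasible for both versions with $w=1$. A square of side $2^k$ sends an expected absolute flow of at most $2^k$ over a distance of at most $2^{k+1}$. Hence $f\le 2L$. This is the argument of Daganzo and Smilowitz, and it proves both upper bounds when $w<7$.

We also need the following form of the Ajtai–Komlós–Tusnády lower bound. The stopping argument is standard; see Talagrand (2014). Let $\mathcal F_j$ be the $\sigma$-field generated by the total supplies of the dyadic squares of side $2^j$.

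**Lemma 1: (Prices for $T$ consecutive scales).** Let $Z$ be a dyadic square of side $2^k$, and let $1\le T\le k$. There is an $\mathcal F_{k-T}$-measurable, 1-Lipschitz function $H$ on the plane, zero outside $Z$, with $\langle v\cdot H\rangle\ge c\sqrt T\,4^k$. ■

**Proof:** Put $b(y)=y_1(1-4y_1^2)_+^3(1-4y_2^2)_+^3$. For a dyadic square $Q$ with side $\ell\ge2$ and center $o$, let $b_Q(y)=\ell\, b((y-o)/\ell)$. Let $e_Q$ be $1/\ell$ on the right half of $Q$, $-1/\ell$ on the left half, and zero elsewhere. Then $e_Q\cdot b_Q\ge c\ell^2$. The signs $\varepsilon_Q=\operatorname{sign}(v\cdot e_Q)$ are independent.

Form $a\sum\eta_Q\varepsilon_Qb_Q$ over the squares $Q\subseteq Z$ of sides $2^k,\dots,2^{k-T+1}$, where $a$ is a small constant times $T^{-1/2}$. Here $\eta_Q=1$ if the partial sum over larger squares has gradient at most 1 throughout $Q$, and $\eta_Q=0$ otherwise. The full sum is $(1+Ca)$-Lipschitz.

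At the center of $Q$, the gradient of the partial sum has second moment at most $Ca^2T$. It varies by at most $Ca$ over $Q$, because second derivatives are at most $Ca/\ell$. Thus $\langle\eta_Q\rangle\ge1/2$.

Both $b_Q$ and $e_Q$ have zero sum and are orthogonal to $e_{Q'}$ for larger $Q'$. Therefore

$$\langle\eta_Q\varepsilon_Q\,v\cdot b_Q\rangle=\langle\eta_Q\rangle\sqrt{2/\pi}\;e_Q\cdot b_Q\ge c\ell^2.$$

Sum over $Q$ and divide by $1+Ca$. ■

Taking $T=k=L$ shows that every network satisfies

$$f(G)\ge c\sqrt L.\tag{2}$$

## 2. BOUNDS FOR SQUARE ZONES

### 2.1 A lower bound

Lemma 1 uses up the available slope to earn $\sqrt T$ per point. We show that slope can be recovered every $O(w)$ scales, because prices may jump across zone boundaries away from the gateways.

Fix a network that is feasible for the first version. Let $T=C_0w$, where $C_0\ge10^5$ is a sufficiently large integer constant.

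**Lemma 2: (Flattening).** Let $Z$ be a dyadic square of side $2^k$, with $k\ge3T$. Call its dyadic subsquares of side $2^{k-3T}$ *small*. At least $15/16$ of them, none touching the boundary of $Z$, can be labeled *good* so that the following holds. If $0<\sigma\le1/2$ and $F$ is $(1-\sigma/2)$-Lipschitz on $Z$, there is a function $u$ on $Z$ such that:

(a) $|u|\le4\sigma2^{k-T}/T$.

(b) $F+u$ is $(1-\sigma/4)$-Lipschitz on each small square, and $(1-2\sigma)$-Lipschitz on each good one.

(c) For a link $zz'$ with $z\in Z$, we have $|u(z)-u(z')|\le2|z-z'|$ if $z'\in Z$, and $|u(z)|\le\sigma|z-z'|/4$ otherwise. ■

**Proof:** Put $\delta=2\sigma/T$ and $\theta=\sigma/4$. Let $o_j(y)$ and $S_j(y)$ be the center and gateway set of the dyadic square of side $2^j$ containing $y$. Start from $u_{k-2T}=0$. For $k-2T<j\le k-T$, let $u_j(y)$ be the number

$$u_{j-1}(y)+\delta\,[F(o_j(y))-F(y)]\tag{3}$$

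truncated to the interval with ends $\pm\theta\operatorname{dist}(y,S_j(y))$. Set $u=u_{k-T}$. By induction, (3) is at most $2\delta2^j$ in absolute value. This gives (a).

On a small square the $o_j$ and $S_j$ are fixed. There, $F+u$ is formed by maxima and minima of functions $(1-i\delta)F+\text{constant}$, with $0\le i\le T$, to each of which one term $\pm\theta\operatorname{dist}(\cdot,S_j)$ may be added. This gives the first part of (b).

Label a small square good if it does not touch the boundary of $Z$ and is at distance at least $16\cdot2^j/T$ from $S_j$ for each $j$. No truncation occurs on a good square, so $F+u=(1-2\sigma)F+\text{constant}$ there. A small square that fails the test for $j$ lies within $18\cdot2^j/T$ of $S_j$. Hence the fraction that are not good is at most $Tw\pi(18/T)^2+4\cdot2^{-3T}<1/16$.

For (c), suppose a link leaves the square of side $2^j$ containing $z$. One of its ends is in $S_j(z)$, so $|u_j(z)|\le\theta|z-z'|$. If instead both ends are in that square, then

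$$|u_j(z)-u_j(z')|\le\max\{|u_{j-1}(z)-u_{j-1}(z')|+\delta|z-z'|,\ \theta|z-z'|\}.$$

Both claims follow, since $2\theta+T\delta\le2$. ■

**Proposition 1: (Lower bound for squares).** The lower bound of Theorem 1 holds. ■

**Proof:** By (2) we may assume $L\ge3T$. Stage $i$ uses the dyadic squares of side $\ell_i=2^{L-3Ti}$. Each such square $Z$ has a deterministic *slack* $\sigma\le1/2$, and the current function $h_i$ is $(1-\sigma)$-Lipschitz on it. Start with $h_0=0$ and $\sigma=1/2$.

On $Z$, take $H$ from Lemma 1, apply Lemma 2 to $F=h_i+\sigma H/2$, and put $h_{i+1}=F+u$. Give slack $\min(2\sigma,1/2)$ to the good small squares and $\sigma/4$ to the others. Let $h$ be the result after $\lfloor L/(3T)\rfloor$ stages.

If $a_i$ is the average of $1/\sigma$ at stage $i$, then $a_0=2$ and $a_{i+1}\le\frac34a_i+2$. Thus $a_i\le8$, and the average slack is always at least $1/8$.

On a square of side $2^k$, the function $u$ is $\mathcal F_{k-T}$-measurable. The conditional mean of $v_x$ given $\mathcal F_{k-T}$ has standard deviation at most $2^{T-k}$. By (a), the square therefore adds at least $\sigma4^k(c\sqrt T-4/T)$ to $\langle v\cdot h\rangle$. For large $C_0$ it follows that $\langle v\cdot h\rangle\ge cNL/\sqrt w$.

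It remains to check admissibility. Consider a link $zz'$ of length $d$, and the last stage $i$ at which its ends share a square. If $h_i=h$ there is nothing to prove. Otherwise $|h_{i+1}(z)-h_{i+1}(z')|\le3d$, by (c).

At each later stage $j$, the increment at $z$ is at most $\min(\sigma d,\ell_j)$ in absolute value. If $\ell_{j+1}>d$, the next square containing $z$ touches the boundary of the current one, so the slack is divided by four. The later increments at $z$ thus total at most $3d$, and the same is true at $z'$. Hence $h$ is 9-admissible. Now apply (1) and (2). ■

### 2.2 Upper bounds

The following construction serves both theorems. It uses one aspect ratio, $\lambda$, for the zones and another, $\kappa$, for routing.

For a power of two $\tau\ge1$, define the *$\tau$-bisection* of $X$ recursively. A rectangle with $a$ columns and $b$ rows is cut into lower and upper halves if $b>1$ and $\tau b>a$. Otherwise, unless it is a single point, it is cut into left and right halves. Every resulting rectangle satisfies

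$$a\le\tau b,\qquad\text{and}\qquad\tau b\le2a\ \text{ if } a<n \text{ and } b>1.\tag{4}$$

**Proposition 2: (Networks with rectangular zones).** Let $\lambda,\kappa,\omega\ge1$ be powers of two with $\alpha=\lambda/\omega\le\kappa$. There is a network on $X$, with diameter at most $Cn(1+L/(\lambda\omega))$, in which each rectangle of the $\lambda$-bisection has at most $6\omega$ gateways and

$$f(G)\le C\left(\sqrt{\kappa L}+\kappa\right)\left(1+\frac L{\lambda\omega}\right)+\frac{CL\sqrt\alpha}{\kappa}.\quad■\tag{5}$$

**Proof:** *The network.* In this proof points are written $(x,y)$. Let $\nu(x)$ be the largest power of two dividing $x$. For $0<x,y<n$ put

$$s(y)=\min\{n,\max(1,\alpha\nu(y))\},\qquad r(x)=\max\{1,\nu(x)/(\lambda\omega)\}.$$

Link $(x,y-1)$ to $(x,y)$ whenever $s(y)$ divides $x$. Connect $(x-1,y)$ to $(x,y)$ by a *horizontal step*, consisting of at most two links through the hub $(x,r(x)\lfloor y/r(x)\rfloor)$. The step has length at most $3r(x)$, and the average of $r(x)$ is at most $1+L/(\lambda\omega)$. Column 0 has all its vertical links, so the diameter bound follows.

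Take an $a\times b$ rectangle of the $\lambda$-bisection. On its top and bottom sides $\nu(y)\ge b$, so $s(y)\ge a/\omega$. Each of these sides is crossed by at most $\omega$ vertical lattice links. Steps between two of its columns have $r(x)\le b$, and neither enter nor leave it. On its left and right sides, either $b=1$ or $r(x)\ge b/(2\omega)$, so each needs at most $2\omega$ hubs as gateways. The total is at most $6\omega$.

*The flows.* For each $a\times b$ rectangle $Q$ that is cut in the $\kappa$-bisection, let $e_Q$ equal $\pm(ab)^{-1/2}$ on its two halves. These vectors form an orthonormal basis of the zero-sum vectors. Hence $v=\sum\xi_Qe_Q$, with independent standard normal $\xi_Q$. We route each $e_Q$ and superpose the results.

For a left/right cut, route along rows. Each step carries at most $\sqrt{a/b}\le\sqrt\kappa$.

For a lower/upper cut, the flow must be steered to the available vertical links. For a power of two $t$, let $\mu_t(x)=t$ if $t$ divides $x$, and $\mu_t(x)=0$ otherwise. Interpolate linearly in $t$ between consecutive powers of two, and put

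$$D_t(x)=\sum_{0\le x'\le x}(\mu_t(x')-1).$$

At powers of two, $D_t(x)=t-1-(x\bmod t)$. It follows that $0\le D_t\le t$ and $|D_t-D_{t'}|\le|t-t'|$. Also, $D_t(x)=0$ if $t\le a$ and $a$ divides $x+1$. Define

$$t_a(y)=\max\Big\{1,\ \max_{y':\,s(y')\le a}\big(s(y')-\kappa|y-y'|\big)\Big\}.$$

This function is $\kappa$-Lipschitz, with values in $[1,a]$. If rows $y-1$ and $y$ both meet $Q$, then $s(y)\le a$, by (4) and $\alpha\le\kappa$. Thus $t_a(y)\ge s(y)$, and $\mu_{t_a(y)}$ is supported on existing links.

Let $V(y)$ be the sum of $e_Q$ over the rows below $y$ in one column of $Q$, so that $|V|\le\sqrt{b/a}$. Within $Q$, send $V(y)\mu_{t_a(y)}(x)$ from $(x,y-1)$ to $(x,y)$, and send

$$V(y)D_{t_a(y)}(x)-V(y+1)D_{t_a(y+1)}(x)\tag{6}$$

from $(x,y)$ to $(x+1,y)$. These quantities vanish across the sides of $Q$. The net outflow at $(x,y)$ is $V(y+1)-V(y)=e_Q(x,y)$, as required.

*The cost.* Expression (6) is at most $\sqrt{a/b}+\kappa\sqrt{b/a}$ in absolute value. Lower/upper cuts with $a<n$ have $b/a=2/\kappa$ and $a\ge\kappa$. For those with $a=n$, the successive ratios $b/a$ sum to at most 2. Each step lies in at most $2L$ rectangles, so its total flow has variance at most $C(\kappa L+\kappa^2)$. This gives the first term of (5).

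Now fix $y$. Group the widths $a$, with $\kappa\le a<n$, by the value of $t_a(y)$, and let $m(y)$ be the number of groups. A group of $q$ widths with common value $t$ produces a vertical flow at $x$ with standard deviation at most $\mu_t(x)\sqrt{2q/\kappa}$. Since $\sum_x\mu_t(x)=n$, the Cauchy–Schwarz inequality bounds the expected vertical cost between rows $y-1$ and $y$ by

$$n\sqrt2+n\sqrt{2Lm(y)/\kappa}.$$

The first term accounts for $a=n$.

For $\kappa<a<n$, we can have $t_a(y)\ne t_{a/2}(y)$ only within distance $a/\kappa$ of some $y'$ with $s(y')=a$. There are at most $n\alpha/a$ such $y'$. The average of $m(y)$ is therefore at most $1+CL\alpha/\kappa$. By concavity, the vertical cost per point is at most $C(\sqrt L+L\sqrt\alpha/\kappa)$. ■

**Proposition 3: (Upper bound for squares).** The upper bound of Theorem 1 holds. ■

**Proof:** Assume $w\ge7$, and let $\omega$ be the largest power of two not exceeding $\min(w/7,L)$. Divide $X$ into square blocks of side $2^\omega$. In each, use Proposition 2 with $\lambda=\kappa=1$. Balancing the deviations from the block mean costs $O(\sqrt\omega)$ per point. By the diameter bound, moving the remaining supply to the block's lower left point costs $O(1)$ per point.

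These corner points pose the original problem with $N/4^\omega$ points, and with distances and supplies both multiplied by $2^\omega$. Repeat the construction on them, as in the bilevel algorithm of Daganzo and Smilowitz, using a smaller block in the last tier if necessary. There are $\lceil L/\omega\rceil$ tiers, each costing $O(N\sqrt\omega)$. Thus $f\le CL/\sqrt\omega$.

Number the tiers from 0, and consider a dyadic square of side $2^k$ with $j\omega\le k<(j+1)\omega$. No link of a tier below $j$ leaves it. It needs at most $6\omega$ gateways for tier $j$, and it contains at most one node of the higher tiers. Since $6\omega+1\le w$, the network is feasible. ■

## 3. BOUNDS FOR ZONES OF ARBITRARY SHAPE

### 3.1 The upper bound

For $w\ge7$, take $\omega$ as in Proposition 3. Let $\lambda$ be the least power of two with $\lambda\ge L/\omega$. Let $\kappa$ be the least power of two with $\kappa\ge\max(\lambda/\omega,\lambda^{2/3})$. Then $\kappa\le\lambda\le2L$, and

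$$L\sqrt\alpha/\kappa\le\sqrt L\,\lambda/\kappa\le\sqrt{\kappa L}.$$

Hence (5) gives $f\le C\sqrt{\kappa L}\le C\Lambda$, which is the upper bound of Theorem 2.

### 3.2 The lower bound

Arbitrary zones may be thin, disconnected or interleaved, so slope cannot be recovered equally in all directions. We therefore track a matrix $\Sigma$ that bounds the covariance of the price gradient. At each scale, random bumps earn revenue and increase $\Sigma$, while small contractions of the coordinates decrease it. The balance is measured by a trace exponential, as in matrix concentration arguments (Ahlswede and Winter, 2002).

Fix a network that is feasible for the second version. By (2) we may assume that $L$ is large and $w\le L$. We may also assume $f(G)\le L$, since $\Lambda\le3L$. Define

$$\gamma=\max(w^{-2},\,w^{-2/3}L^{-1/3}),\qquad\beta=3\ln L,\qquad\Phi(\Sigma)=\operatorname{tr}e^{\beta(\Sigma-I)}.$$

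Then $1/L\le\gamma\le1/w$ and $L\sqrt\gamma\ge\Lambda/3$. Put $g=c_1\sqrt{\gamma/\beta}$, where $c_1$ is a small constant.

Let $R$ be the least power of two above $L^B$, where the large constant $B$ is chosen last. The symbol "poly" denotes a positive quantity bounded by a fixed power of $L$ *that does not depend on $B$*.

#### 3.2.1 One step in one piece

**Lemma 3: (Contraction pays for the bumps).** Let $Q$ be a square of side $\ell\ge R$. Let $P$ consist of $M$ points of $X$, each at distance at least $\ell/L^2$ from the complement of $Q$, with $\ell^2/L^{11}\le M\le2\ell^2/L^{11}$. Let $S$ be a set of at most $2w$ locations, and let $\Sigma$ be symmetric with $I\preceq\Sigma\preceq2I$.

Then there are disjoint nonempty sets $P_i\subseteq P$ of sizes $n_i$, continuous functions $\varphi_i:\mathbb R^2\to\mathbb R$ and $u:\mathbb R^2\to\mathbb R^2$ that vanish on $S$ and outside $Q$, and a family of lines, such that:

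(a) $\sum n_i\ge M/2$, and $0\le\varphi_i\le g\sqrt{n_i}$, with $\varphi_i=g\sqrt{n_i}$ on $P_i$.

(b) There are at most poly sets and lines. On any square that avoids the lines, all the functions are affine, and the points of $P$ lie all in one $P_i$ or in none.

(c) Off the lines, $\|Du\|\le1$ and $\sum_i|\nabla\varphi_i|\le1$.

(d) With $\Sigma'=(I+Du)^{\mathsf T}\Sigma(I+Du)+\sum_i\nabla\varphi_i\nabla\varphi_i^{\mathsf T}$,

$$\sum_{x\in P\text{ off the lines}}\Phi(\Sigma'(x))\le(1+1/L)\,M\,\Phi(\Sigma).\quad■$$

**Proof:** Use orthonormal coordinates in which $\Sigma=\operatorname{diag}(\sigma_1,\sigma_2)$, with $\sigma_1\ge\sigma_2$. Put $j_a=e^{\beta(\sigma_a-1)}$, $W=\operatorname{diag}(j_1,j_2)$ and $\theta=1/(20\beta)$. A rectangle of any orientation, with sides at least 1, contains at most $C$ lattice points per unit area. Every rectangle to which we apply this fact has sides at least $\ell/\text{poly}$, which exceeds 1 for large $B$.

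*Step 1: expansion of $\Phi$.* Our functions will satisfy

$$|\partial_bu_a|\le\theta\quad(a,b=1,2),\qquad\beta\sum_i|\nabla\varphi_i|^2\le1/2,\tag{7}$$

and at most nine of the $\varphi_i$ will be nonzero at any location. This implies (c).

Write $E=Du$ and $\Sigma'-\Sigma=\Delta=\Delta_0+\Delta_1$, where $\Delta_0=\Sigma E+E^{\mathsf T}\Sigma$. By (7), $\|\beta\Delta\|\le1$ and $0\preceq\beta\Delta_1\preceq I$. We use the inequality $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}(e^Ye^{Y'})$ for real symmetric matrices (Golden, 1965; Thompson, 1965). Together with $e^t\le1+t+t^2$ for $|t|\le1$, and $\Delta^2\preceq2\Delta_0^2+2\Delta_1^2$, it gives

$$\Phi(\Sigma')-\Phi(\Sigma)\le\operatorname{tr}\big[W(\beta\Delta_0+2\beta^2\Delta_0^2+3\beta\Delta_1)\big]\le A_1+A_2+A_3,\tag{8}$$

where

$$\begin{aligned}
A_1&=2\beta\sigma_1j_1\,\partial_1u_1+C\beta^2j_1|\nabla u_1|^2,\\
A_2&=2\beta\sigma_2j_2\,\partial_2u_2+C\beta^2\big[j_1(\partial_1u_2)^2+j_2(\partial_2u_2)^2\big],\\
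A_3&=3\beta\sum_i\big[j_1(\partial_1\varphi_i)^2+j_2(\partial_2\varphi_i)^2\big].
\end{aligned}$$

At a point on one of the lines, take derivatives in the adjacent region entered along a fixed generic direction with positive components. Strips and tiles below are products of intervals closed on the left. Since $\Phi\ge0$, it suffices for (d) to prove

$$\sum_P(A_1+A_2+A_3)\le j_1M/L.\tag{9}$$

We construct $-u_1$, $-u_2$ and the $\varphi_i$ with values in $[0,\sqrt M]$, at first ignoring the boundary of $Q$. Each is then replaced by its minimum with $\theta\operatorname{dist}(\cdot,\mathbb R^2\setminus Q)$. This changes nothing near $P$, because $\theta\ell/L^2>\sqrt M$, and it introduces only slopes of size $\theta$.

*Step 2: horizontal contraction.* Let $\ell_0=\sqrt M/w$. Let $\rho\ell_0$ be the largest number of points of $P$ in a vertical strip of width $\ell_0$. Note that $\rho\ge M/(3\ell)$. Put $\bar\rho=\min(\rho,\sqrt M)$ and $s_1=\zeta\theta\bar\rho/w$, where $\zeta$ is a small constant.

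Let $U_1(y_1)$ rise linearly from $0$ to $s_1$ across a fullest strip, and be constant on either side. Its slope is at most $\zeta\theta$. Set

$$u_1=-\min\{U_1,\ \theta\operatorname{dist}_\infty(\cdot,S)\}.$$

With $-U_1$ in place of $u_1$, we would have $\sum_PA_1\le-\beta j_1s_1\rho$. The minimum affects at most $Cw(s_1/\theta)^2$ points, and changes $A_1$ by at most $Cj_1$ at each. For small $\zeta$,

$$\sum_PA_1\le-\frac{\zeta j_1\rho\bar\rho}{20w}+\frac{C\zeta^2j_1\bar\rho^2}{w}\le-\frac{cj_1\bar\rho^2}{w}.\tag{10}$$

*Step 3: bumps.* Tile the plane by $t_1\times t_2$ rectangles, allowing $t_2=\infty$. Let $n_i$ count the points of $P$ in tile $i$. The tiles will satisfy

$$n_i\le\frac M{36w},\qquad\frac{j_2}{t_2^2}\le\frac{j_1}{t_1^2},\qquad\gamma n_i\le C\min(t_1,t_2)^2.\tag{11}$$

Keep a nonempty tile if neither it nor any of its at most eight neighbors meets $S$. At most $18w$ tiles are lost, holding at most $M/2$ points. For a kept tile, let $P_i$ be its points of $P$.

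The *trapezoid* of an interval equals 1 on that interval and falls linearly to 0 over one interval length on each side. Let $\varphi_i$ be $g\sqrt{n_i}$ times the minimum of the trapezoids of the tile's two sides. Then (a) holds. For small $c_1$, so does the second part of (7), including after the boundary cutoff.

Using $2n_in_{i'}\le n_i^2+n_{i'}^2$ for neighboring tiles, we find

$$\sum_PA_3\le Cc_1^2\gamma\Omega,\qquad\text{where }\ \Omega=\frac{j_1}{t_1^2}\sum_{\text{all tiles}}n_i^2.$$

Thus (9) follows for small $c_1$ if the tiles and $u_2$ are chosen, independently of $c_1$, so that

$$\gamma\Omega\le C\Big(j_1M/L-\sum_PA_1-\sum_PA_2\Big).\tag{12}$$

*Step 4: choice of tiles.* Let $t^2=c_0M/w$, with $c_0$ so small that tiles of area $t^2$ satisfy the first part of (11). In the first three cases below, $u_2=0$.

Case 1: $\rho\ge\sqrt M/100$. Take $t_1=t_2=t$. Then (11) holds and $\gamma\Omega\le Cj_1M/w$. So (10) gives (12).

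Case 2: $\rho<\sqrt M/100$ and $\gamma=w^{-2}$. Take $t_1=M/(100w\rho)>\ell_0$ and $t_2=\infty$. Then $n_i\le2\rho t_1=M/(50w)$, and (11) holds because $\gamma w\le1$. Also $\gamma\Omega\le C\gamma j_1w\rho^2=Cj_1\rho^2/w$. Again (10) gives (12).

In the remaining cases $\rho<\sqrt M/100$ and $\gamma>w^{-2}$, which implies $\gamma=w^{-2/3}L^{-1/3}\le L^{-1/2}$. Put

$$\kappa=\min\big(\sqrt{j_1/j_2},\,1/\gamma\big),\qquad t_1=t\sqrt\kappa,\qquad t_2=t/\sqrt\kappa.$$

Since $n_i\le Ct^2$, conditions (11) hold and

$$\Omega\le Cj_1M/\kappa.\tag{13}$$

Case 3: $\kappa=1/\gamma$. Here $\gamma\Omega\le C\gamma^2j_1M\le Cj_1M/L$, and (12) holds.

Case 4: $\kappa<1/\gamma$, so that $j_1=\kappa^2j_2$. We now also contract vertically. Select a fullest tile in each nonempty column, and let $m$ be the total number of points of $P$ in the selected tiles. Then $Mt_2/(3\ell)\le m\le M$. Because $t_1\ge c\ell_0$, a column holds at most $C\rho t_1$ points. Hence, as in the Loomis–Whitney inequality,

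$$\sum n_i^2\le C\rho t_1m.\tag{14}$$

For column $a$, let $\chi_a(y_1)$ be its trapezoid. Let $r_a(y_2)$ rise linearly from 0 to 1 across its selected tile, and be constant above and below. Put $s_2=\zeta\theta m/(\kappa wt_2)$, with $\zeta$ small relative to $c_0$, and define

$$U_2=s_2\sum_a\min(\chi_a,r_a),\qquad u_2=-\min\Big\{U_2,\ \theta\min_{q\in S}\max\Big(\frac{|y_1-q_1|}{\kappa},|y_2-q_2|\Big)\Big\}.$$

We have $\partial_2U_2\ge0$ everywhere, and $\partial_2U_2\ge s_2/t_2$ on the selected tiles. Both $\partial_2U_2$ and $\kappa|\partial_1U_2|$ are at most $3s_2/t_2\le3\zeta\theta/c_0\le\theta$.

The minimum defining $u_2$ affects at most $Cw\kappa(s_2/\theta)^2$ points. It changes $A_2$ by at most $Cj_2$ at each, since horizontal slopes are at most $\theta/\kappa$. Therefore

$$\sum_PA_2\le j_2\Big[-\frac{2\beta ms_2}{t_2}+\frac{C\beta^2Ms_2^2}{t_2^2}+\frac{Cw\kappa s_2^2}{\theta^2}\Big]\le\Big(-\frac\zeta{10}+C\zeta^2\Big)\frac{j_2m^2}{wt^2}\le-\frac{cj_1m^2}{\kappa wt_1^2}.$$

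Combining this with (10) and (14) gives

$$-\sum_P(A_1+A_2)\ge\frac{cj_1}{w}\Big(\rho^2+\frac{m^2}{\kappa t_1^2}\Big)\ge\frac{cj_1\rho m}{w\sqrt\kappa\,t_1}\ge\frac{c\,\Omega}{w\sqrt\kappa}.$$

By (13), $j_1M/L\ge c\kappa\Omega/L$. Finally,

$$\frac1{w\sqrt\kappa}+\frac\kappa L\ge\Big(\frac1{w\sqrt\kappa}\Big)^{2/3}\Big(\frac\kappa L\Big)^{1/3}=\gamma.$$

This proves (12), and it is the source of the exponent $5/6$.

In every case at most poly tiles meet $Q$. Each function is built from poly affine functions by a bounded number of layers of sums, maxima and minima. Its breaks therefore lie on poly lines. Adding the tile boundaries that meet $Q$ gives (b). ■

#### 3.2.2 Cells and pieces

Let $\ell_k=n/R^k$ and $J=\lfloor L/\log_2R\rfloor$. A *cell* of generation $k$ is a set $K$ of nodes in a dyadic square $Q_K$ of side $\ell_k$, such that no link joins $K$ to a node of $Q_K$ outside $K$. Each cell carries a matrix with $I\preceq\Sigma_K\preceq2I$. The cells of one generation will be disjoint, although several may share a square.

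Generation 0 has one cell, containing all the nodes, with $\Sigma_K=I$. The *inner points* $Y_K$ of a cell are its points of $X$ at distance at least $\ell_k/L^2$ from the complement of $Q_K$. The cell is *sparse* if $|Y_K|<\ell_k^2/L^{10}$. Sparse cells are abandoned. Every other cell of a generation $k<J$ is processed as follows.

Put $M_0=\ell_k^2/L^{11}$. Choose a minimal zone containing at least $M_0$ unassigned inner points, and assign its unassigned nodes in $K$ to a new *piece*. Since zones split in two, this piece has fewer than $2M_0$ inner points. Repeat while possible, and let the leftover nodes form one last piece.

The chosen zones form a forest under inclusion. At least half of them have at most one child in this forest; call their pieces *active*. For an active piece, let $S$ be the union of the gateway sets of its zone and of that child. Then $|S|\le2w$, and $S$ contains an end of every link from the piece to the rest of $K$. Active pieces hold at least $(|Y_K|-M_0)/4\ge|Y_K|/5$ inner points.

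Apply Lemma 3 to the inner points of each active piece, with this $S$ and with $\Sigma=\Sigma_K$. For the other pieces take $u=0$ and no bumps, so that $\Sigma'=\Sigma_K$.

Now intersect each piece with each dyadic subsquare $Q'$ of side $\ell_{k+1}$. Retain the intersection as a child cell if:

(i) $Q'$ is at distance at least $\ell_k/L^2$ from the complement of $Q_K$;

(ii) the closure of $Q'$ avoids all the lines constructed for $K$ and all gateways of its chosen zones;

(iii) the piece's matrix $\Sigma'$, which is constant on $Q'$, satisfies $\Sigma'\preceq2I$.

The child's matrix is $\Sigma'$ with any eigenvalue below 1 raised to 1. The child is indeed a cell, by (ii), because every link between different pieces of $K$ has a gateway of a chosen zone at one end. The whole construction is deterministic.

**Lemma 4: (Most points survive).** In each generation $k<J$, the processed cells have at least $N/2$ inner points in total. ■

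**Proof:** Since $J\le L$, it suffices to show that each generation loses $O(N/L^2)$ points.

Points that are not inner, or that fail (i), lie within $2\ell_k/L^2$ of the boundary of their dyadic square. There are $O(N/L^2)$ of them. A line meets $O(R)$ subsquares. So (ii) removes at most $\text{poly}\cdot\ell_k^2/R\le|Y_K|/L^2$ points from a processed cell, if $B$ is large.

For (iii), let $\Xi_k=\sum_K|K\cap X|\,\Phi(\Sigma_K)$, summed over generation $k$. Raising eigenvalues adds at most 2 to $\Phi$. Lemma 3(d) thus gives $\Xi_{k+1}\le(1+1/L)\Xi_k+2N$, and so $\Xi_k\le CLN$. The values $\Phi(\Sigma')$ at the points passing (i) and (ii) sum to at most $2\Xi_k$. A point failing (iii) has $\Phi(\Sigma')>e^\beta=L^3$. Hence there are $O(N/L^2)$ such points.

Finally consider the sparse cells, which occur only for $k\ge1$. On each of them use the price $\pm\operatorname{dist}(\cdot,\mathbb R^2\setminus Q_K)$, and use zero elsewhere. By the definition of a cell, these prices are 2-admissible for any signs. Since $|K\cap X|\le N/2$, the contribution of $K$ to $v\cdot h$, for a fixed sign, has variance at least

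$$\tfrac12|Y_K|\,\ell_k^2/L^4\ge\tfrac12|Y_K|^2L^6.$$

Choose each sign favorably. Then (1) gives $cL^3\sum_{K\text{ sparse}}|Y_K|\le Nf(G)\le NL$, as required. ■

#### 3.2.3 The prices

Attach an independent fair sign $\varepsilon_i$ to every bump. Put $p_K=0$ in generation 0. For a child $K'$ of $K$, put

$$p_{K'}=(I+Du)^{\mathsf T}p_K+\sum_i\varepsilon_i\nabla\varphi_i,$$

using the functions of its piece, evaluated on $Q_{K'}$. By induction, $p_K$ is linear in the signs of earlier generations, and its covariance is at most $\Sigma_K$.

Let $p_*=5\sqrt{\ln L}$. Set $\eta_K=1$ if $|p|\le p_*$ for $K$ and all its ancestors, and $\eta_K=0$ otherwise. Hoeffding's inequality gives

$$\langle\eta_K\rangle\ge1-4Le^{-p_*^2/8}\ge1/2.$$

If node $z$ lies in a piece of a cell $K$ of generation $k$, define a function on the plane by

$$\psi_{k,z}=\eta_K\Big(p_K\cdot u+\sum_i\varepsilon_i\varphi_i\Big),$$

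again using the functions of that piece. Otherwise let $\psi_{k,z}=0$. The price at $z$ is $h(z)=\sum_{k<J}\psi_{k,z}(z)$.

**Lemma 5: (Admissibility).** The prices $h$ are $15p_*$-admissible. ■

**Proof:** Fix $z$ and a partial sum $\sum_{j\le k}\psi_{j,z}$. At a generic location $y$ in the region, take the last processed cell $K$, up to generation $k$, for which $z\in K$, $y\in Q_K$ and $\eta_K=1$. The earlier terms have total gradient $p_K$ at $y$. The term for $K$ has gradient at most $p_*+1$, and later terms vanish near $y$. Thus every partial sum is $3p_*$-Lipschitz, and every tail $\sum_{j\ge k}\psi_{j,z}$ is $6p_*$-Lipschitz.

For a link $zz'$, let $k$ be the first generation in which its ends do not share a piece. The two partial sums before $k$ coincide. We claim that the tail for $z$ vanishes at $z$ or at $z'$.

If $z$ is in no piece of generation $k$, its tail is zero. Otherwise let $K$ be its cell. If $z'\notin K$, then $z'$ is outside $Q_K$, where the tail vanishes. If $z'\in K$, one end of the link is a gateway of a chosen zone, and it can be taken in $S$ if the piece of $z$ is active. The term $\psi_{k,z}$ vanishes there, and by (ii) so do all later terms. This proves the claim.

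The same applies to $z'$. Hence $|h(z)-h(z')|\le(3+6+6)p_*|z-z'|$. ■

**Proposition 4: (Lower bound for arbitrary zones).** The lower bound of Theorem 2 holds. ■

**Proof:** For a bump $i$ in cell $K$, define a zero-sum vector on $X$ by

$$e_i=n_i^{-1/2}\Big(\mathbf 1_{P_i}-\frac{n_i}{|Y_K|}\mathbf 1_{Y_K}\Big).$$

By (i), (ii) and Lemma 3(b), it is constant on the lattice points of each child of $K$. Vectors from different cells are therefore orthogonal. Within one cell they are orthogonal projections of orthonormal vectors. Hence $\sum e_ie_i^{\mathsf T}$ is at most the projection onto zero-sum vectors, which is the covariance of $v$.

It follows that $v$ has the law of $\sum\xi_ie_i$, with independent standard normal coefficients, plus an independent centered normal vector. Write $\xi_i=\varepsilon_i|\xi_i|$. Jensen's inequality, (1) and Lemma 5 give

$$\langle d_G(v)\rangle\ge\sqrt{2/\pi}\,\Big\langle d_G\Big(\sum_i\varepsilon_ie_i\Big)\Big\rangle\ge\frac c{p_*}\sum_i\langle\varepsilon_i\,e_i\cdot h\rangle.\tag{15}$$

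Consider bump $i$ in a piece with $M$ inner points, belonging to a cell $K$ of generation $k$. Terms of $h$ from earlier generations are independent of $\varepsilon_i$ and contribute nothing to $\langle\varepsilon_i\,e_i\cdot h\rangle$. In generation $k$ only $\varphi_i$ contributes. By Lemma 3(a), its contribution is at least

$$\langle\eta_K\rangle\,gn_i\,(1-M/|Y_K|)\ge gn_i/4.$$

Later generations change any price by at most $Cp_*\ell_k/R$. Since $\|e_i\|_1\le2\sqrt{n_i}$, their total effect over all the bumps of $K$ is at most $\text{poly}\cdot\ell_k^2/R$.

The bumps of $K$ satisfy $\sum n_i\ge|Y_K|/10$, and $g|Y_K|\ge\ell_k^2/\text{poly}$. For large $B$, cell $K$ therefore contributes at least $g|Y_K|/80$ to the last sum in (15). By Lemma 4,

$$f(G)\ge\frac{cJg}{p_*}\ge\frac{cL\sqrt\gamma}{(\ln L)^2}\ge\frac{c\,\Lambda}{(\ln L)^2}.\quad■$$

## 4. EXTENSIONS AND CONCLUSIONS

The orders of the least cost per point are collected below, with $L=\frac12\log_2N$. Starred entries are upper bounds that are sharp within a factor $O((\ln L)^2)$. The others are sharp within constants.

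| Gateways per zone | Dyadic squares | Arbitrary zones |
|---|---|---|
| $1\le w\le L^{1/4}$ | $L/\sqrt w$ | $L/w$ * |
| $L^{1/4}\le w\le L$ | $L/\sqrt w$ | $L^{5/6}/w^{1/3}$ * |
| $w\ge L$ | $\sqrt L$ | $\sqrt L$ |

With square zones, no fixed number of gateways improves the order of the Daganzo–Smilowitz bound. The unrestricted rate is reached exactly when $w$ is at least of order $\log N$. With arbitrary zones, reaching it still requires $w\ge cL/(\ln L)^6$.

Below this threshold, shape matters. For $w\le L^{1/4}$, rectangles with aspect ratio about $L/w$ are cheaper than the best design on squares by a factor of at least $c\sqrt w$. Elongated zones are familiar in vehicle routing, where they point toward a depot (Daganzo, 1984). Here they help even though the supplies favor neither axis.

By the inequalities of Section 1.2, Theorem 2 also holds for the class of networks with treewidth at most $w$; the quadtree covers small $w$. Both theorems hold for any fixed norm, with constants depending on the norm. The lower bounds persist if links are longer than the straight-line distance.

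The factor $(\ln L)^2$ in Theorem 2 remains unresolved. In particular, we have not determined whether a fixed number of gateways with arbitrary zones can achieve cost $o(\log N)$. Random point locations and nonlinear link costs are not treated.
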